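\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\Bin}{Bin}

\begin{document}

\title{On the Trade-Off Between Redundancy and Decoding Rounds for Product Codes over the Erasure Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much redundancy is saved by each additional round of row-column decoding. We consider $n\times n$ product codes in which every row and column may have its own component code, decoded up to its minimum distance. The erasure probability $p$ and the allowed failure probability are fixed, and the alphabet may grow with $n$. For every constant number $r\geq2$ of rounds, the least possible redundancy exceeds $pn^2$ by $(1+o(1))\,n^{3/2}\sqrt{p(1-p)\ln_{\lceil r/2\rceil}n}$, where $\ln_k$ is the $k$-fold logarithm. For $\ln^*n\ll r\leq n^{1/2-\delta}$, with $\delta>0$ fixed, the excess is $(1+o(1))\,n^{3/2}\sqrt{8\pi p(1-p)}/r$. With unlimited rounds it is $\Theta(n(\ln n)^{1/3})$.
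\end{abstract}

\section{Introduction}

A product code consists of the arrays whose rows and columns belong to prescribed component codes. Over the erasure channel it is usually decoded in rounds. One round fills in every row that has few enough erasures, the next does the same for the columns, and so on.

Schwartz, Siegel, and Vardy \cite{SSV} studied how this decoder depends on the number of rounds. For components that correct a fraction $\alpha$ of their length, they showed that one round suffices when the erasure probability $p$ is below $\alpha$, and that no number of rounds suffices when it is above $\alpha$. They concluded that the column code appears to be wasted in this regime.

That conclusion concerns the leading term $pn^2$ of the redundancy of an $n\times n$ code. We ask about the next term. By how much must the redundancy exceed $pn^2$ if decoding is to finish within $r$ rounds? We call this excess the \emph{overhead}. We keep the all-or-nothing component decoders of \cite{SSV}, let the designer choose the strength of each row and column separately, and fix both $p$ and the allowed failure probability.

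The row code alone needs an overhead of order $n^{3/2}\sqrt{\ln n}$. We show that a second round divides this by $\sqrt2$, a third brings it to order $n^{3/2}\sqrt{\ln\ln n}$, and each further pair of rounds adds one more logarithm. After about $2\ln^*n$ rounds, the overhead becomes inversely proportional to the number of additional rounds. We determine the leading constant for $r\leq n^{1/2-\delta}$, except within a bounded distance of $2\ln^*n$, where we determine the order. With unlimited rounds the optimal overhead has order $n(\ln n)^{1/3}$. Thus, at block length $N=n^2$, iteration reduces the gap to capacity from order $N^{-1/4}(\ln N)^{1/2}$ to order $N^{-1/2}(\ln N)^{1/3}$, but cannot reach the gap $O(N^{-1/2})$ of a single MDS code. Our lower bounds hold over every alphabet. Our constructions use Reed--Solomon components.

Product codes with unequal components were studied by Alipour, Etesami, Maatouk, and Shokrollahi \cite{AEMS}, who found many choices whose rate tends to $1-p$. Theirs is the closest work, and its analysis is of first order. So is the recent theorem that products of capacity-achieving codes achieve capacity under mild conditions \cite{PSZ}, which does not restrict the decoder to rows and columns. For components that correct a constant number of erasures, thresholds are treated in \cite{HPGB} and the number of peeling rounds in \cite{JMT}. Lower bounds on the number of iterations of sparse-graph ensembles near capacity appear in \cite{SW}. We know of no earlier determination of the optimal overhead of product codes for two or more rounds.

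Several of our ingredients come from elsewhere. In our constructions a few columns supply the rows with incremental redundancy. Imitating feedback in this way is the idea of inter-frame coding \cite{ZM,WRW}. Nested logarithms arise for the same reason in the achievability bounds of \cite{YKE} for feedback codes with few decoding times. The constant for many rounds comes from a companding calculation, as in quantization theory \cite{GN}. Counting unused correction capability is used to bound thresholds in \cite{HPGB}.

Section~\ref{sec:back} sets up the model and two basic tools. Section~\ref{sec:lim} treats a limited number of rounds, and Section~\ref{sec:unl} an unlimited number. Section~\ref{sec:con} discusses the results.

\section{Background}\label{sec:back}

Fix $0<p<1$ and $0<\varepsilon<1$, and put $q=1-p$ and $\sigma=\sqrt{pq}$. Constants may depend on $p$ and $\varepsilon$. An event holds \emph{almost always} if its probability tends to $1$ as $n\to\infty$. We write $\ln_k$ for the $k$-fold logarithm, and $\ln^*n$ for the least $k$ with $\ln_kn\leq1$. A \emph{line} is a row or a column.

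\begin{defn}
Give each line $v$ of an $n\times n$ array a \emph{capability} $t_v\in\{0,\dots,n\}$ and a code over an alphabet $\Sigma$ with minimum distance greater than $t_v$. The \emph{product code} $\mathcal C$, assumed nonempty, consists of the arrays all of whose lines lie in their codes. Its \emph{redundancy} is $\rho=n^2-\log_{|\Sigma|}|\mathcal C|$, and its \emph{overhead} is $\rho-pn^2$.
\end{defn}

Reed--Solomon codes over a field of size at least $n$ realize any capabilities with $\rho\leq\sum_vt_v$.

The channel erases each cell independently with probability $p$, producing a pattern $E$. We regard a decoded line as removed from the array. A \emph{state} is a pair $(A,B)$, consisting of the rows and the columns still present. The \emph{degree} $e_v$ of a present line is its number of erasures in $A\times B$. The line is \emph{ready}, with \emph{slack} $t_v-e_v$, if $e_v\leq t_v$. Otherwise it is \emph{stuck}.

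A sequence of removals of ready lines is \emph{legal}, and the states to which such sequences lead are \emph{reachable}. Degrees never increase, so the concatenation of two legal sequences, with repetitions skipped, is legal. Hence exactly one reachable state has no ready line. We call $E$ \emph{decodable} if this state is empty. \emph{Rounds} alternately remove all ready rows and all ready columns. By transposition we may assume that the rows come first.

\begin{defn}
For $1\leq r\leq\infty$, let $H_r(n)$ be the infimum of the overheads of $n\times n$ product codes for which, with probability at least $1-\varepsilon$, no erasure is left after $r$ rounds.
\end{defn}

If a line $v$ is removed when it has $L_v$ cells and $e_v$ erasures left, its \emph{waste} is $\min(t_v,L_v)-e_v\geq0$.

\begin{lemma}\label{lem:waste}
If $E$ is decodable, the total waste of any legal sequence is at most $\rho-|E|$.
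\end{lemma}
\begin{IEEEproof}
Extend the sequence until it removes every line. The sets of $L_v$ cells then partition the array. Add erasures until each set contains $\min(t_v,L_v)$ of them. The same sequence decodes the enlarged pattern $E'$. A codeword is therefore determined by its cells outside $E'$, which gives $|E'|\leq\rho$.
\end{IEEEproof}

\begin{lemma}\label{lem:unif}
Let $0<\epsilon=\epsilon(n)<1$ and $s=\lceil2\epsilon^{-2}\ln n\rceil$. Almost always, for every set $S$ of parallel lines, all but $2s$ of the crossing lines have between $(p-\epsilon)|S|-s$ and $(p+\epsilon)|S|+s$ erasures in $S$.
\end{lemma}
\begin{IEEEproof}
This is trivial for $|S|<s$. For larger $S$, a violation yields by averaging an $s\times s$ subarray whose erasure density differs from $p$ by more than $\epsilon$. By Hoeffding's inequality, one exists with probability at most $2n^{2s}e^{-2\epsilon^2s^2}\leq2n^{-2s}$.
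\end{IEEEproof}

Throughout, $Z$ is a standard normal variable, with density $\phi$ and distribution function $\Phi$. We use the Chernoff and Berry--Esseen bounds, and the following estimates \cite[Ch.~VII]{Fel}. If $X\sim\Bin(\ell,p)$, then every value of $X$ has probability $O(\ell^{-1/2})$. If moreover $t=p\ell+\sigma z\sqrt\ell$ is an integer and $z=O(\sqrt{\ln\ell})$, then
\begin{equation}\label{eq:dml}
\Pr[X=t]\sim\frac{\phi(z)}{\sigma\sqrt\ell},\qquad \Pr[X\leq t]\sim\Phi(z),\qquad \Pr[X>t]\sim\Phi(-z).
\end{equation}

\section{The Limited Rounds Case}\label{sec:lim}

In $r$ rounds a line is examined at most $k=\lceil r/2\rceil$ times. We shall see that its waste is governed by the error of rounding a normal variable up to one of $k$ values. We solve this rounding problem first.

\begin{defn}
Given a finite set of real \emph{levels}, let $D(z)$ be the distance from $z$ to the least level that is at least $z$, or $\infty$ if there is none. Let $\Gamma_k(M)$ be the infimum of $\E\min(D(Z),M)$ over all sets of at most $k$ levels.
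\end{defn}

\begin{lemma}\label{lem:quant}
Fix $0<c\leq1$. Let $2\leq k\leq\sqrt n$, $M=n^c/k$, and $k'=k-\ln^*n$. Let $\gamma$ stand for a quantity of the form
\[
\begin{cases}
(1+o(1))\sqrt{\ln_kn}&\text{if }k'\to-\infty,\\
\Theta(1)&\text{if $k'$ is bounded},\\
(1+o(1))\sqrt{2\pi}/k'&\text{if }k'\to\infty.
\end{cases}
\]
In each case $\Gamma_k(M)\geq\gamma$. Moreover, there are at most $k$ levels in $[-2\sqrt{\ln n},2\sqrt{\ln n}]$, including the right endpoint, for which $\E[D(Z);Z\leq2\sqrt{\ln n}]\leq\gamma$.
\end{lemma}
\begin{IEEEproof}
\emph{Upper bound.} Put $\zeta_j=\sqrt{\ln_j(n^4)}$ for $1\leq j\leq J=\ln^*n-1$. Then $\zeta_1=2\sqrt{\ln n}$, $\zeta_J>1$, and $\zeta_j=\exp(\zeta_{j+1}^2/2)\geq\sqrt e\,\zeta_{j+1}$. Recall that $\Phi(-x)e^{x^2/2}\leq1/x$. Hence, if $x\geq\zeta_J$ and all $\zeta_j\geq x$ are levels, the range $x<Z\leq\zeta_1$ contributes $O(1/x)$. In the first two cases take the levels $\zeta_j$ with $j\leq\min(k,J)$. The cost is at most $\zeta_{\min(k,J)}+O(1)$. This suffices, because $\zeta_j^2\leq\ln_jn+\ln4$ for $j\geq2$.

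In the third case put $b=\sqrt{3\ln k'}$. Take all the $\zeta_j$, the levels $\ln k'$ and $k'^2$ unless they exceed $\zeta_1$, and $k'-1$ levels that cut $[-b,b]$ into cells with equal values of $\int\sqrt\phi$. The range $|Z|>b$ contributes $o(1/k')$. Each cell has length $O(k'^{-1/4})$, so $\phi$ varies on it by a factor $1+o(1)$. Since $(\int_{\mathbb R}\sqrt\phi)^2=\sqrt{8\pi}$, each cell contributes at most $(1+o(1))\sqrt{8\pi}/(2k'^2)$.

\emph{Lower bound.} Fix at most $k$ levels, and let $\Gamma=\E\min(D(Z),M)$. Given $x_1\geq\max(\Gamma,7)$, put $x_{i+1}=\exp((x_i+2)^2/2)$. If $x_{i+1}\leq M$, then $(x_i,x_{i+1}]$ contains a level, since otherwise
\[
\Gamma\geq\phi(x_i+1)(x_{i+1}-x_i-1)>x_i .
\]
With $C=2/c$ we have $Cx_{i+1}^2\leq\exp(Cx_i^2)$. If $k\leq\ln n$, then $M\geq n^{c/2}$, so $x_{i+1}>M$ implies $Cx_i^2\geq\ln n$.

In the first case, suppose that $\Gamma\leq(1-2\eta)\sqrt{\ln_kn}$ for a fixed $\eta>0$, and take $x_1=(1-\eta)\sqrt{\ln_kn}$. Some level is at most $x_1$, since otherwise $\Gamma\geq(1-o(1))x_1$. There are only $k$ levels, so $x_{k+1}>M$. Hence $Cx_2^2\geq\ln_{k-1}n$, that is, $(x_1+2)^2\geq\ln_kn-\ln C$. This is a contradiction.

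In the other cases we may assume $\Gamma\leq1$. Take $x_1=a$, a large constant. If $k\leq\ln n$, the intervals above supply $\ln^*n-O(1)$ levels greater than $a$. If $k>\ln n$, then $k\sim k'$. Divide $[-a,a]$ into a fixed number of equal intervals, let $\phi_0$ be the step function equal to the minimum of $\phi$ on each, and put $S=\int_{-a}^a\sqrt{\phi_0}$. Cutting further at the levels gives at most $N$ pieces, where $N=O(1)$ in the second case and $N\sim k'$ in the third. A piece of length $x$ contributes at least
\[
\phi_0\int_0^x\min(y,M)\,dy\geq\frac SN\,x\sqrt{\phi_0}-\frac{S^2}{2N^2}.
\]
Indeed, the left side is convex in $x$, and the right side is its tangent at $x=S/(N\sqrt{\phi_0})$, a point below $M$ because $NM\to\infty$. Summing gives $\Gamma\geq S^2/(2N)$. Finally, $S^2$ can be made arbitrarily close to $\sqrt{8\pi}$.
\end{IEEEproof}

A set of levels can be turned into a code that uses one row code and protects only $O(\sqrt{n\ln n})$ columns.

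\begin{theorem}\label{th:up}
For any levels $-2\sqrt{\ln n}\leq z_1<\dots<z_k=2\sqrt{\ln n}$,
\[
H_{2k-1}(n)\leq\sigma n^{3/2}\,\E[D(Z);Z\leq z_k]+O(n\ln n).
\]
\end{theorem}
\begin{IEEEproof}
Give every row the capability $t=\lceil pn+\sigma z_1\sqrt n\rceil$. Put
\[
j_i=\lceil\sigma(z_i-z_1)\sqrt n/p\rceil,\qquad \pi_i=\Pr[\Bin(n-j_i-1,p)\geq t].
\]
Give the columns $j_i<j\leq j_{i+1}$ the capability $\lceil np\pi_i+\sqrt{n\ln n}\rceil$, and the columns beyond $j_k$ the capability $0$.

Suppose the first $j_i$ columns are gone after round $2i-2$. A row that survives round $2i-1$ has more than $t$ erasures beyond column $j_i$. The number of such rows with an erasure in a given column $j>j_i$ is $\Bin(n,p\pi_i)$. For $j\leq j_{i+1}$ it exceeds the capability of the column with probability at most $n^{-2}$. By induction, the first $j_k$ columns are almost always gone after round $2k-2$. By \eqref{eq:dml}, almost always no row has more than $t$ erasures beyond column $j_k$, so round $2k-1$ finishes the decoding.

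The Berry--Esseen bound gives $\pi_i=\Phi(-z_i)+O(\sqrt{(\ln n)/n})$. Summation by parts shows that rounding the $j_i$ costs $O(n)$. The capabilities therefore add up to
\[
pn^2+\sigma n^{3/2}\Big[z_1+\sum_{i<k}(z_{i+1}-z_i)\Phi(-z_i)\Big]+O(n\ln n).
\]
The bracket is the mean of $\min(Z+D(Z),z_k)$. Since $\E Z=0$, it is at most $\E[D(Z);Z\leq z_k]$.
\end{IEEEproof}

For the converse we must allow arbitrary capabilities, and the course of the decoder then depends on the erasures in a complicated way. We therefore take a union bound over all possible courses. It loses little, because the alternatives open to any one line are nearly exclusive.

\begin{theorem}\label{th:low}
Fix $0<\delta<1/2$. Let $3\leq r\leq n^{1/2-\delta}$, $k=\lceil r/2\rceil$, and $M=n^{\delta/40}/k$. Then
\[
H_r(n)\geq(1-o(1))\,\sigma n^{3/2}\,\Gamma_k(M).
\]
\end{theorem}
\begin{IEEEproof}
Consider a code that meets the failure constraint. Put
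\[
\kappa=n^{-\delta/20},\quad g=\lceil\kappa^2n\rceil,\quad s=\lceil2\kappa^{-8}\ln n\rceil,\quad\theta=\kappa k,\quad\lambda=\frac{\theta}{\sigma\sqrt n}.
\]
Then $n^{-1/2}\leq\kappa^{20}/k$ and $\theta M\to0$. Lemma~\ref{lem:quant}, applied along subsequences, gives $\theta\Gamma_k(M)=\Omega(\kappa)$.

Let $\ell_v$ be the point of $[g,n]$ nearest to $t_v/p$. Call $v$ \emph{strong} if $t_v\geq2g$. Some decodable pattern has $(p+o(1))n$ erasures in every line. In decoding it, a strong line corrects at most $(1+o(1))p\ell_v$ erasures, and the other lines correct $o(n^2)$ in total. Thus
\begin{equation}\label{eq:strong}
\sum_{v\text{ strong}}\ell_v/n\geq(1-o(1))n .
\end{equation}

\emph{Labels.} Let $E$ be decoded in $r$ rounds and satisfy Lemma~\ref{lem:unif} with $\epsilon=\kappa^4$. Carry out the rounds one line at a time, and stop when one side is down to $g$ lines. This happens in some round $\tau\leq r$. \emph{Mark} these $g$ lines and label them $\infty$. Label each removed line by its round, and the remaining lines of the other side by $\tau+1$.

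Let $n_i$ be the number of lines with label $i$. Assign each cell to the line through it with the smaller label. A line $v$ with finite label $i$ owns $L_i=n-n_{i-1}-n_{i-3}-\dots\geq g$ cells, and $L_{\tau+1}=g$. Let $e_v$ count the erasures it owns, and put
\[
x_v=t_v-e_v,\qquad w_v=\min(x_v^+,L_i-e_v).
\]
Removing the ready lines of label $\tau+1$ and applying Lemma~\ref{lem:waste} gives $\sum w_v\leq\rho-|E|$.

A line with finite label $i\geq3$ was stuck in round $i-2$. So $x_v$ is less than its number of erasures in the lines of label $i-1$. By Lemma~\ref{lem:unif}, after marking at most $2s(r+1)\leq g$ more lines, every unmarked line satisfies
\begin{equation}\label{eq:valid}
x_v\geq0\ \text{ if }i\leq\tau,\qquad x_v\leq(p+\kappa^4)n_{i-1}+s\ \text{ if }i\geq3 .
\end{equation}

There are $e^{o(\kappa n)}$ choices of $\tau$, the $n_i$, the marked lines, and their labels. Fix one choice. Let $f_v(i)$ be the expectation of $e^{-\lambda w_v}$ times the indicator of \eqref{eq:valid}, when $e_v\sim\Bin(L_i,p)$. For any fixed labelling, the $e_v$ are independent and have these distributions. By Markov's inequality, the probability that some labelling satisfies \eqref{eq:valid} and $\sum w_v\leq W$ is at most
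\begin{equation}\label{eq:union}
e^{\lambda W}\prod_{v\text{ unmarked}}\ \sum_if_v(i),
\end{equation}
where $i\leq\tau+1$ is odd for rows and even for columns.

\emph{One line.} Put $X_i=t_v-pL_i-\sigma\sqrt{\ell_v}\,Z$. Let $I_i=[0,pn_{i-1})$, with the right endpoint replaced by $\infty$ if $i\leq2$, and the left one by $-\infty$ if $i=\tau+1$. We claim that
\begin{equation}\label{eq:one}
f_v(i)\leq\E[e^{-\lambda X_i^+};X_i\in I_i]+O(\kappa^2/k).
\end{equation}
This involves three changes.
\begin{itemize}
\item Replacing $w_v$ by $x_v^+$ costs at most $\E e^{-\lambda(L_i-e_v)}=e^{-\Omega(\lambda g)}$.
\item Narrowing \eqref{eq:valid} to $x_v\in I_i$ costs
\[
O\big(g^{-1/2}(\kappa^4n_{i-1}+s)e^{-\lambda pn_{i-1}}\big)=O\big(g^{-1/2}(\kappa^4/\lambda+s)\big)=O(\kappa^2/k).
\]
\item Finally we replace $x_v$ by $X_i$ in a function of total variation at most $2$. Put $h=\sqrt n/\kappa^2$. If $|L_i-t_v/p|\leq h$, then $|L_i-\ell_v|\leq h$, and by Berry--Esseen the two distribution functions differ by $O(g^{-1/2}+h/g)=O(\kappa^2/k)$. Otherwise, except with probability $e^{-\Omega(1/\kappa)}$, both variables have the sign of $t_v-pL_i$ and absolute value above $ph/2$. There the function is constant on the negative side, and $e^{-\Omega(1/\kappa)}$ on the positive side.
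\end{itemize}

Since $X_{i-2}=X_i-pn_{i-1}$, the events $X_i\in I_i$ are disjoint. So $\sum_if_v(i)\leq1+O(\kappa^2)$ for every line. For a strong line, the term $i=\tau+1$ is negligible, because $t_v-pL_{\tau+1}\geq g$. The other expectations in \eqref{eq:one} add up to $\E\exp(-\theta\sqrt{\ell_v/n}\,D(Z))$, for the at most $k$ levels $(t_v-pL_i)/(\sigma\sqrt{\ell_v})$. By concavity, $1-e^{-\sqrt u\,y}\geq u(1-e^{-y})$ for $0<u\leq1$ and $y\geq0$. As $\theta M\to0$, a strong line has
\[
\sum_if_v(i)\leq1-(1-o(1))\frac{\ell_v}{n}\,\theta\Gamma_k(M)+O(\kappa^2).
\]

Take $W=(1-\eta)\sigma n^{3/2}\Gamma_k(M)$ with $\eta>0$ fixed. By \eqref{eq:strong}, the bound \eqref{eq:union} is $e^{-\Omega(\kappa n)}$, and it remains so when summed over all choices. Decoding succeeds with probability at least $1-\varepsilon$, so some pattern has both $\rho-|E|>W$ and $|E|\geq pn^2-n\ln n$. Since $n\ln n=o(W)$, the theorem follows.
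\end{IEEEproof}

For one and two rounds, the constant depends on very rare lines and needs a direct argument.

\begin{theorem}\label{th:12}
$H_1(n)\sim\sigma n^{3/2}\sqrt{2\ln n}$ and $H_2(n)\sim\sigma n^{3/2}\sqrt{\ln n}$.
\end{theorem}
\begin{IEEEproof}
Fix a small $\eta>0$. We use \eqref{eq:dml}, Lemma~\ref{lem:waste}, and the fact that the number of erasures in a fixed set of cells is almost always within $n\ln n$ of its mean.

For one round, row capabilities $\lceil pn+\sigma\sqrt{2n\ln n}\rceil$ suffice. Conversely, the rows fail independently, so their failure probabilities must have a bounded sum. All but $o(n)$ rows then have $t_v\geq pn+\sigma\sqrt{(2-\eta)n\ln n}$, and their waste gives the lower bound.

For two rounds, row capabilities $\lceil pn+\sigma\sqrt{n\ln n}\rceil$ almost always leave fewer than $\sqrt n$ rows, so column capabilities $\lceil\sqrt n\rceil$ suffice. For the converse put $x=\sqrt{(1-\eta)\ln n}$. Call a row \emph{high} if $t_v\geq pn+\sigma x\sqrt n$, \emph{low} if $t_v<2pn/3$, and \emph{middle} otherwise.

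If there are at least $\eta n$ middle rows, then almost always $n^{1/2+\eta/3}$ of them survive the first round. When decoding succeeds, all columns are then ready. Remove the first half of the columns, and then these rows. Each of the rows wastes $\Omega(n)$, which is more than enough.

Suppose there are fewer middle rows. If there are $m'$ high rows, they waste at least $\sigma xm'\sqrt n-n\ln n$ in the first round. Let there be $m$ low rows. If $m<\eta n$ we are done, so assume $m\geq\eta n$. The low rows almost always all survive. Condition on the other rows. Column $j$ enters the second round with degree $c_j+Y_j$, where the $c_j$ are fixed and the $Y_j\sim\Bin(m,p)$ are independent. If $\eta n$ columns have $t_j-c_j<pm+\sigma x\sqrt m$, decoding almost always fails. Otherwise the remaining columns waste at least $(1-\eta)\sigma xn\sqrt m-n\ln n$. Since $n\sqrt m\geq m\sqrt n$ and $m+m'\geq(1-\eta)n$, the total waste is at least $(1-O(\eta))\sigma xn^{3/2}$.
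\end{IEEEproof}

Lemma~\ref{lem:quant} and Theorems~\ref{th:up}--\ref{th:12} together give the trade-off.

\begin{cor}\label{cor:lim}
Fix $p,\varepsilon\in(0,1)$ and $\delta>0$. For $r=r(n)\leq n^{1/2-\delta}$, the optimal overhead is as shown in Table~\ref{tab}.
\end{cor}

\begin{table}[h]
\caption{The optimal overhead for $r\leq n^{1/2-\delta}$ rounds, where $k=\lceil r/2\rceil$}\label{tab}
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|l|}
\hline
Rounds & $H_r(n)/(\sigma n^{3/2})$\\
\hline\hline
$r=1$ & $(1+o(1))\sqrt{2\ln n}$\\
\hline
$r\geq2$ and $\ln^*n-k\to\infty$ & $(1+o(1))\sqrt{\ln_kn}$\\
\hline
$k=\ln^*n+O(1)$ & $\Theta(1)$\\
\hline
$k-\ln^*n\to\infty$ & $(1+o(1))\sqrt{2\pi}/(k-\ln^*n)$\\
\hline
\end{tabular}
\end{table}

\section{The Unlimited Rounds Case}\label{sec:unl}

In Theorem~\ref{th:up} each protected column has a margin of $\sqrt{n\ln n}$, so that none is ever late. However, the decoder tolerates a few late columns. Roughly speaking, with a margin of $y\sqrt n$ it stalls only when about $y$ columns each deviate by about $y\sqrt n$, which has probability $e^{-\Theta(y^3)}$. There are about $\sqrt n$ opportunities to stall, which suggests that $y$ should have order $(\ln n)^{1/3}$. We first construct such a code, and then show that no code has an overhead of smaller order.

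\begin{theorem}\label{th:upinf}
There are product codes with overhead $O(n(\ln n)^{1/3})$ that are almost always decoded within $O(\sqrt{n\ln n})$ rounds.
\end{theorem}
\begin{IEEEproof}
Put $Y=(\ln n)^{1/3}$, $y=(\ln n)^{-1/6}$, and
\[
z_0=-\sqrt{\ln n-\tfrac73\ln\ln n},\qquad z_j=z_0+\frac{pj}{\sigma\sqrt n}.
\]
Let $m$ be the least $j$ with $z_j\geq2\sqrt{\ln n}$. Give every row the capability $t=\lceil pn+\sigma z_0\sqrt n\rceil$. Let $R_i$ be the set of rows with at most $t$ erasures beyond column $i$, and put
\[
G(i)=\E|R_i|,\qquad G'(i)=G(i+1)-G(i)=np\Pr[\Bin(n-i-1,p)=t].
\]
By \eqref{eq:dml}, $G(0)=\Theta(\sqrt n(\ln n)^{2/3})$, and $G'(i)=\Theta(\sqrt n\,\phi(z_i))$ for $0\leq i\leq m$. The sequence $G$ is log-concave, since $G/n$ is a tail of a negative binomial distribution. Give column $j\leq m$ the capability
\[
t_j=\lceil p(n-G(j))+y_j\sqrt n\rceil,\qquad y_j=y+\frac{CY}{1+z_j^2},
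\]
where $C$ is a large constant. The other columns have capability $0$.

\emph{Overhead.} For $X\sim\Bin(n,p)$ we have $\E(X-t)^+=p\sum_{\ell<n}\Pr[\Bin(\ell,p)\geq t]$. Hence
\[
nt+\sum_{j=1}^mp(n-G(j))\leq n\,\E\max(t,X)=pn^2+n\,\E(t-X)^+.
\]
Below $t$, the probabilities of $X$ decrease by a factor $1-\Omega(|z_0|/\sqrt n)$ at each step. So $\E(t-X)^+=O(\sqrt n\,\phi(z_0)/z_0^2)=O((\ln n)^{1/6})$. Also $\sum_jy_j=O(Y\sqrt n)$. The overhead is therefore $O(Yn)$.

\emph{Decoding.} Put $\mu_i=\sqrt n\,(C_1Ye^{-z_i^2/4}+1/\ln n)$, where $C_1$ is a large constant chosen before $C$. We show that almost always the following holds for all $0\leq i\leq m$: if at most $\mu_i$ rows of $R_i$ are present, then a column round and a row round leave at most $\mu_i/2$ of them, and none if $i=m$. This suffices. Indeed, the first round removes $R_0$, we have $\mu_{i+1}\sim\mu_i$, and almost always $|R_{i+1}\setminus R_i|\leq\mu_i/4$ for all $i$ and $R_m$ contains every row.

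Let $e_{ij}$ count the erasures of column $j$ outside $R_i$. The column is gone after the column round if
\begin{equation}\label{eq:col}
e_{ij}\leq t_j-\mu_i .
\end{equation}
Put $z^*=\sqrt{12\ln\ln n}$. For $|z_i|>z^*$ we have $\mu_i\leq2\sqrt n/\ln n$. There are three ranges of $i$.

\emph{1) $z_i>z^*$.} For $j\leq i$, the variable $e_{ij}$ is binomial with mean $p(n-G(i))\leq n/\ln^6n$. Almost always none of these variables exceeds its mean by $\sqrt n/\ln n$. Then \eqref{eq:col} holds for all $j\leq i$, and all of $R_i$ is removed.

\emph{2) $|z_i|\leq z^*$.} The first indices $i$ at which the various rows enter $R_i$ are independent and identically distributed. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas} bounds the probability that $\max_i||R_i|-G(i)|>x\sqrt n$ by $2e^{-2x^2}$. So we may assume that $|R_i|\geq G(i)-\sqrt n\ln\ln n$.

Given such a set $R_i$, the $e_{ij}$ with $j\leq i$ are independent binomials. In this range $y_i=\Omega(Y/\ln\ln n)$, and $\mu_i\leq y_i\sqrt n/4$ if $C$ is large. For $i-\ln^7n\leq j\leq i$ we have $y_j\sim y_i$, so \eqref{eq:col} fails with probability at most $e^{-y_i^2/2}$. For smaller $j$ we have $G(i)-G(j)=\Omega(\sqrt n\ln n)$, so it fails with probability at most $n^{-3}$. Put $a=\lceil Y(1+z_i^2)^2\rceil$. The probability that \eqref{eq:col} fails for at least $a$ columns $j\leq i$ is at most
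\[
\big(2e^{-y_i^2/2}\ln^7n\big)^a+n^{-2}\leq e^{-ay_i^2/4}+n^{-2}\leq n^{-C^2/4}+n^{-2}.
\]
Outside this event, a surviving row of $R_i$ has between $t-a$ and $t$ erasures beyond column $i$. The number of such rows is binomial with mean $O(a\sqrt n\,\phi(z_i))$, which is at most $\mu_i/4$ if $C_1$ is large. Almost always it is at most $\mu_i/2$ throughout this range.

\emph{3) $z_i<-z^*$.} Here many columns are late, and we show that even more are early. The number of erasures of column $j$ inside $R_i$ is binomial, with mean $pG(i)$ if $j\leq i$ and $pG(i)-qG'(i)$ if $j>i$. As $G(i)\leq n/\ln^6n$, almost always all these numbers are at least $pG(i)-\sqrt n/\ln n$. Then \eqref{eq:col} holds for every \emph{light} column, by which we mean a column $j\leq m$ whose total number of erasures is at most
\[
pn+p(G(i)-G(j))+y\sqrt n/2 .
\]
Different columns are light independently.

Put $d=\sigma\sqrt n/(pG'(i))$. Then $d=\Omega(\ln^6n)$ and $d=O(\sqrt n/\ln n)$. Log-concavity gives $G(i+l)\leq G(i)(1+G'(i)/G(i))^l$ for $l$ of either sign. Since $G(i)\geq G(0)$, for $|l|\leq d\ln\ln n$ this yields
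\[
p(G(i+l)-G(i))\leq\sigma\sqrt n\,l/d+o(y\sqrt n).
\]
So column $i+l$, if it exists, is light with probability at least $\Phi(y/2-l/d)-O(n^{-1/2})$. For $l<-d\ln\ln n$, log-concavity yields $G(i)-G(i+l)\geq\frac12\min(|l|G'(i),G(i))$. By Hoeffding's inequality, the expected number of these columns that are not light is $o(yd)$.

Let $U$ count the columns $j\leq i$ that are not light, and $V$ the light columns with $i<j\leq i+d\ln\ln n$. Pairing $l$ with $-l$, we obtain
\[
\E V-\E U\geq\sum_{1\leq l\leq d}\big[\Phi(y/2-l/d)-\Phi(-y/2-l/d)\big]-o(yd)=\Omega(yd).
\]
Both means are at most $d\ln\ln n$. By the Chernoff bound, $V-U=\Omega(yd)$ with probability at least $1-n^{-2}$. Apply Lemma~\ref{lem:unif} with $\epsilon=1/\ln n$. All but $O(\ln^3n)$ rows have at least as many erasures in the $V$ columns as in the $U$ columns. Every such row of $R_i$ is removed.
\end{IEEEproof}

The converse has two parts. We first show that any code has few states in which a small change of the pattern would stop the decoder. We then show that a code with small overhead must pass through many such states. From now on
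\[
K=(\ln n)^{0.9},\qquad\Lambda=\lceil\ln^4n\rceil,\qquad\eta=pq/4 .
\]

\begin{defn}
A reachable state $(A,B)$ is \emph{fragile} if no row is ready, the set $Q$ of ready columns has size at most $K$, and for some power of two $h$ with $1\leq h\leq n$ the following hold.
\begin{itemize}
\item[(F1)] Every column of $Q$ has slack less than $\Lambda h$.
\item[(F2)] At most $\Lambda$ columns of $B$ satisfy $1\leq e_j-t_j\leq h$.
\item[(F3)] $\prod_{j\in Q}\min_{1\leq i\leq h}\beta(t_j+i)/\beta(e_j)\geq n^{-0.1}$, where $\beta(x)=\Pr[\Bin(|A|,p)=x]$.
\end{itemize}
\end{defn}

\begin{lemma}\label{lem:frag}
For any capabilities, the expected number of fragile states is at most $n^{0.1+o(1)}$.
\end{lemma}
\begin{IEEEproof}
Fix $A$, $B$, and $h$. For a vector $\mathbf e=(e_j)_{j\in B}$, let $P(\mathbf e)$ be the probability that $A\times B$ has these column degrees and has all its rows stuck. Given the degrees, the columns are independent uniform subsets of $A$. So the conditional probability that all rows are stuck is nondecreasing in $\mathbf e$.

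Let $\mathbf e$ satisfy (F1)--(F3) with $|Q|=k\leq K$. Raising each $e_j$, $j\in Q$, to a value in $\{t_j+1,\dots,t_j+h\}$ gives $h^k$ vectors $\mathbf e'$ in which every column is stuck. By (F3), $P(\mathbf e)\leq n^{0.1}h^{-k}\sum_{\mathbf e'}P(\mathbf e')$. A given $\mathbf e'$ arises from at most $(2\Lambda)^k$ sets $Q$ of size $k$ by (F2), and from at most $(\Lambda h)^k$ vectors $\mathbf e$ for each $Q$ by (F1).

Whether $(A,B)$ is reachable depends only on the cells outside $A\times B$. Hence the probability that $(A,B)$ is fragile with this $h$ is at most
\[
n^{0.1}\sum_{k\leq K}(2\Lambda^2)^k\cdot\Pr[(A,B)\text{ is reachable and has no ready line}].
\]
The last probabilities sum to $1$ over all $(A,B)$. The sum over $k$ is $n^{o(1)}$, and there are $O(\ln n)$ values of $h$.
\end{IEEEproof}

We look for fragile states along one particular legal sequence.

\begin{defn}
The \emph{row-first schedule} removes the ready row of least index whenever there is one. Otherwise the state is called a \emph{pause}, and the schedule removes the column that has been ready longest, breaking ties by index. It stops when $\lfloor\eta n\rfloor$ lines of one side are gone, or when no line is ready.

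\emph{Time} is the number of rows removed. A column \emph{arrives} when it becomes ready, and the ready columns form the \emph{queue}. We write $Q_u$ for the queue just before the row removal that takes time from $u$ to $u+1$. The \emph{age} of a pause is the time for which the column removed there has waited.
\end{defn}

Let $\cT$ be the event that all of the following hold:
\begin{itemize}
\item every line has $pn\pm n^{2/3}$ erasures, and the erasure patterns of any two parallel lines differ in $2pqn\pm n^{2/3}$ positions;
\item every subarray $A\times B$ has $p|A||B|\pm n^{3/2}$ erasures;
\item at most $n^{0.8}$ lines have an initial degree within $n^{1/4}$ of their capability;
\item the conclusion of Lemma~\ref{lem:unif} holds with $\epsilon=p/2$.
\end{itemize}
By the Hoeffding and Markov inequalities, $\cT$ holds almost always. For a column $j$, let $\xi_j$ be the maximum of $|e_j-p|A||$ over the states of the schedule in which $j$ is present.

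\begin{lemma}\label{lem:swap}
For any capabilities, the row-first schedule has the following properties.
\begin{itemize}
\item[(a)] $\Pr[\cT,\ \xi_j>x\sqrt n]=O(e^{-cx^2})$ for a constant $c>0$.
\item[(b)] Let $v\neq v'$ be parallel lines. The probability that $\cT$ holds, and that in some state both lines are present with $e_v-t_v$ and $e_{v'}-t_{v'}$ in $[0,\Delta]$, is $O((\Delta+1)/\sqrt n)$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Given parallel lines $v,v'$, run the schedule as though they were never ready. This \emph{frozen} run agrees with the true one until $v$ or $v'$ is removed. Condition on all other cells, and on the number of erasures that each crossing line has in the pair. This determines the frozen run. Wherever that number is $1$, an independent fair coin assigns the erasure to $v$ or to $v'$.

For (a), let $\xi_{jj'}$ be the maximum of $|e_j-e_{j'}|$ in the frozen run, with $\xi_{jj}=0$. Reading the rows in reverse order of removal, we see that it is at most the maximal displacement of a simple random walk with at most $n$ steps. Thus $\Pr[\xi_{jj'}>x\sqrt n]\leq2e^{-x^2/2}$, and $\E\exp(\xi_{jj'}^2/4n)\leq3$. By Jensen's inequality, the last bound also holds for $\bar\xi=\frac1n\sum_{j'}\xi_{jj'}$. On $\cT$, the average degree of the present columns is within $2\sqrt n$ of $p|A|$. So $\xi_j\leq2\bar\xi+2\sqrt n$, and (a) follows.

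For (b), consider the first state of the frozen run with $e_v+e_{v'}\leq t_v+t_{v'}+2\Delta$. It is determined by the conditioning. It comes no later than the state described in (b), so both degrees are at least their capabilities there, and $0\leq e_v-t_v\leq2\Delta$. If the conditioning is compatible with $\cT$, this $e_v$ is a constant plus a sum of at least $pqn$ fair coins. This gives (b).
\end{IEEEproof}

\begin{theorem}\label{th:lowinf}
$H_\infty(n)=\Omega(n(\ln n)^{1/3})$.
\end{theorem}
\begin{IEEEproof}
Suppose that for infinitely many $n$ there is a code with failure probability at most $\varepsilon$ and overhead at most $Yn$, where now $Y=c_0(\ln n)^{1/3}$. We choose the small constant $c_0$ last. No other constant depends on it.

Let $\mathcal G$ be the event that $\cT$ holds, $E$ is decodable, and $|E|\geq pn^2-Yn$. Its probability is at least $1-\varepsilon-o(1)$. On $\mathcal G$, a line that has lost at most $2\eta n$ cells still has $qn/3$ unerased ones, so its waste is at least $q/3$ times its slack. With $C_0=6/q$, Lemma~\ref{lem:waste} gives:
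\begin{itemize}
\item[(S)] On $\mathcal G$, in any legal sequence, the lines removed after losing at most $2\eta n$ cells have total slack at most $C_0Yn$.
\end{itemize}

\emph{Step 1: the choice of side.} On $\mathcal G$, either the row-first schedule removes at least $\eta n/2$ rows, or its column-first analogue removes at least $\eta n/2$ columns. If not, run the former and then the latter. There are $\Omega(n)$ columns removed only by the former, and $\Omega(n)$ rows removed only by the latter. Their $\Omega(n^2)$ common erasures all count towards the slack of these rows, contrary to (S).

Transposing the code if necessary, we may assume that with probability at least $(1-\varepsilon)/3$ the event $\mathcal G$ holds and the row-first schedule reaches time $\eta n/2$. By (S) and the third property in $\cT$, the first pause then comes before time $2n^{0.8}$.

\emph{Step 2: the queue is short.} Call a pair $(u,j)$ with $j\in Q_u$ a \emph{hit} if the row $v$ removed at time $u$ has an erasure in column $j$, and a \emph{miss} otherwise. Each hit adds one to the slack of a column. Removing the final queue and applying (S) shows that there are at most $C_0Yn$ hits on $\mathcal G$. Let $\mathcal H_u$ be the event that there are at most $C_0Yn$ hits before time $u$.

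If $\cT$ holds and $(u,j)$ is a miss, there are $\Omega(n^2)$ present unerased cells $(v',j')$ such that $(v,j')$ and $(v',j)$ are erased. Flip these three cells and $(v,j)$. This preserves the probability of the pattern and all degrees in all states so far. So it preserves the history of the schedule, and it turns the miss into a hit. For fixed $(u,j)$, each pattern is produced at most $n^2$ times. Therefore
\[
\Pr[\cT,\ \mathcal H_u,\ (u,j)\text{ is a miss}]=O\big(\Pr[\mathcal H_u,\ (u,j)\text{ is a hit}]\big).
\]
The probabilities on the right sum over $(u,j)$ to at most $C_0Yn+n$. Hence $\E[\sum_u|Q_u|;\mathcal G]=O(Yn)$.

\emph{Step 3: pauses are frequent.} Let $d_i$ be the number of rows removed after the $i$th pause and before any later one. We say that the pause \emph{serves} the corresponding $d_i$ times. Just after the pause, all these rows have $e_v=t_v$. Lemma~\ref{lem:swap}(b) with $\Delta=0$ gives $\E[\sum_id_i^2;\cT]=O(n^{3/2})$.

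By Markov's inequality and Lemma~\ref{lem:swap}(a), there is a constant $C_1$ such that, with probability at least $(1-\varepsilon)/4$, the event of Step~1 holds together with
\begin{equation}\label{eq:good}
\sum_u|Q_u|\leq C_1Yn,\qquad\sum_id_i^2\leq C_1n^{3/2},\qquad\max_j\xi_j\leq p\,\Xi,
\end{equation}
where $\Xi=C_1\sqrt{n\ln n}$. We work on this event. By Cauchy--Schwarz,
\begin{equation}\label{eq:serve}
\text{any $x$ pauses serve at most $(C_1xn^{3/2})^{1/2}$ times.}
\end{equation}

\emph{Step 4: a criterion for fragility.} Call a time $u\in[\eta n/9,\eta n/3]$ \emph{cheap} if $|Q_u|+1\leq K$ and the pause serving it, with queue $Q$ and age $\alpha$, satisfies
\begin{equation}\label{eq:cheap}
\sum_{j\in Q}(\alpha+1)(\xi_j+\alpha+1)\leq c_1n\ln n .
\end{equation}
Here $c_1>0$ is a small constant depending only on $p$. Whenever $|Q_u|+1\leq K$, the columns of $Q$ are among the last $K$ to arrive by time $u$.

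Put $M=\lceil\ln^3n\rceil$. Let $a_i$ be the time of the $(iM)$th arrival, with $a_{-1}=a_0=0$, and end this list with the stopping time of the schedule. Call $u\in[a_i,a_{i+1})$ \emph{regular} if
\[
a_{i+1}-u\geq\frac{a_{i+1}-a_{i-1}}{\ln n}+\ln^2n .
\]
Summing over $i$ shows that only $O(n/\ln n)$ times are not regular.

We claim that the pause serving a cheap regular time $u\in[a_i,a_{i+1})$ is fragile. Let $h\geq1$ be the least power of two greater than $\alpha/\ln^2n$. By \eqref{eq:serve} and \eqref{eq:cheap}, the columns of $Q$ arrived at time $u-o(n)>0$. They had slack $0$ then, so they have slack at most $\alpha$ at the pause. This proves (F1).

These columns arrived no earlier than $a_{i-1}$, so $\alpha\leq a_{i+1}-a_{i-1}$. Between times $u$ and $a_{i+1}-1$ the schedule thus removes at least $\alpha/\ln n+\ln^2n-1$ rows. By the last property in $\cT$, all but $O(\ln n)$ columns have at least $h$ erasures in those rows. So all but $O(\ln n)$ of the columns counted in (F2) arrive after the pause and before time $a_{i+1}$. There are at most $M+K$ such arrivals, which proves (F2).

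Finally, $\beta(x+1)/\beta(x)=\exp(O((|x-p|A||+1)/n))$ when $|x-p|A||=o(n)$. Going from $e_j$ to $t_j+h$ takes $O(\alpha+1)$ steps, all within $O(\xi_j+\alpha+1)$ of $p|A|$. So \eqref{eq:cheap} implies (F3) if $c_1$ is small enough.

\emph{Step 5: many times are cheap.} We show that, outside an event of probability $o(1)$, there are $\Omega(n(\ln n)^{-0.52})$ cheap times. Call $n-t_j/p$ the \emph{nominal time} of column $j$. Cut $[\eta n/8,\eta n/4]$ into bins of length $\Xi$. By \eqref{eq:good}, a column whose nominal time lies in a bin does arrive, and does so within $\Xi$ of that time. Likewise, any column that arrives at a positive time does so within $\Xi$ of its nominal time. Call a bin \emph{crowded} if it contains the nominal times of at least $\Lambda$ columns. This depends only on the code.

\emph{Case A: at least $(n/\Xi)(\ln n)^{-0.01}$ bins are crowded.} Select every fifth crowded bin, and $\Lambda$ columns from each selected bin. Cut time into slots of length $\Delta=\lceil\sqrt n/\ln n\rceil$. If two selected columns arrive in the same slot, then the event of Lemma~\ref{lem:swap}(b) occurs at the earlier arrival. This has probability $O(1/\ln n)$. By Markov's inequality, outside an event of probability $o(1)$, half of the selected bins have at most $\Lambda^2(\ln n)^{-0.99}$ ordered pairs of selected columns that share a slot, equal pairs included.

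Call a slot \emph{busy} if it has more than $K$ arrivals. The selected columns of such a bin arrive in $O((\ln n)^{3/2})$ slots, so at least half of them arrive in busy slots. By Cauchy--Schwarz they occupy at least $\frac14(\ln n)^{0.99}$ busy slots. Different selected bins give different slots. The slots immediately following these busy slots thus contain $\Omega(n(\ln n)^{-0.52})$ times.

By \eqref{eq:good}, only $O(Yn/K)=O(n(\ln n)^{-0.56})$ times have $|Q_u|+1>K$. For each of the other times just found, the last $K$ arrivals took place in or after the preceding busy slot, so $\alpha\leq2\Delta$. The sum in \eqref{eq:cheap} is then $O(K\Delta\Xi)=o(n\ln n)$, and the time is cheap.

\emph{Case B: fewer bins are crowded.} Start with all times in $[\eta n/8,\eta n/4]$, and let $C_2$ be a large constant. Discard the at most $C_1n/C_2$ times with $|Q_u|>C_2Y$. The ages of all pauses add up to at most $\sum_u|Q_u|$. So at most $C_1\sqrt n/C_2$ pauses have age above $C_2Y\sqrt n$. Discard the times they serve, which number at most $C_1n/\sqrt{C_2}$ by \eqref{eq:serve}.

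Next discard the times served by a pause with $d_i>\Xi$, and the times within $3\Xi$ of a crowded bin or of an end of the interval. These number $o(n)$. For each remaining time, all columns queued at its pause have nominal times in bins that are not crowded.

Those bins hold at most $\Lambda\sqrt n$ columns. Since $\Lambda e^{-cY^2}=o(1/\ln n)$, Lemma~\ref{lem:swap}(a) shows that, outside an event of probability $o(1)$, at most $\sqrt n/\ln n$ of them have $\xi_j>Y\sqrt n$. The queue is served in order of arrival, so a column is queued in at most $K$ pauses whose queue has size at most $K$. These columns therefore affect $o(\sqrt n)$ of the remaining pauses. By \eqref{eq:serve} those pauses serve $o(n)$ times, which we also discard.

If $C_2$ is large, at least $\eta n/10$ times remain. For each of them the sum in \eqref{eq:cheap} is $O(Y^3n)=O(c_0^3n\ln n)$. They are all cheap if $c_0$ is small enough.

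In either case, $\Omega(n(\ln n)^{-0.52})$ times are both cheap and regular, and one pause serves $O(n^{3/4})$ times. By Step~4, with probability at least $(1-\varepsilon)/5$ there are more than $n^{0.2}$ fragile states. This contradicts Lemma~\ref{lem:frag}.
\end{IEEEproof}

\begin{cor}\label{cor:unl}
For fixed $p,\varepsilon\in(0,1)$ there is a constant $C$ such that $H_r(n)=\Theta(n(\ln n)^{1/3})$ for all $C\sqrt{n\ln n}\leq r\leq\infty$.
\end{cor}

\section{Conclusion}\label{sec:con}

At a fixed erasure probability, the column code does not improve the leading term of the redundancy, in line with \cite{SSV}. It does govern the next term, and can reduce it by a factor of order $\sqrt n(\ln n)^{1/6}$. For a constant number of rounds beyond two, each odd round adds a logarithm, while the following even round leaves the overhead asymptotically unchanged. An overhead of $O(n^{3/2})$ requires $2\ln^*n-O(1)$ rounds. All our codes for three or more rounds have the same simple shape: one row code, and $O(\sqrt{n\ln n})$ protected columns of graded strength.

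We have not found the constant in Corollary~\ref{cor:unl}. For $r=n^{1/2+o(1)}$ below the range of that corollary, our results and monotonicity in $r$ give only $H_r(n)=n^{1+o(1)}$. The lower bounds also rely on components that correct nothing beyond their minimum distance, and we do not know whether they extend to component decoders that may recover only part of a line.

\end{document}
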